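# On the Gaussian Markov fields that Whittle's criterion selects correctly despite the edge effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Gaussian Markov field on $\mathbb Z^d$, with strictly positive inverse spectral density, is observed on a rectangle of $n$ sites with comparable sides. Its neighbourhood is chosen among finitely many lags by penalized Whittle likelihood. We locate the critical penalty below which the edge effect forces overfitting, and we relate its order to the factorization of the inverse spectral density.

With the usual sample covariances, BIC is consistent for all candidate sets and all such rectangles in exactly three cases: $d\le2$; $d\le4$ and the field is a product of first-order autoregressions acting on disjoint coordinates; or the field is a white noise. With a smooth taper and a large candidate set, the critical penalty of a non-white field has order $n^{1-4(\lfloor k/2\rfloor+1)/d}$, where $k$ is the least multiplicity of an irreducible factor. For $k\ge2$ this is proved for narrow tapers and neighbourhoods without holes. Finally, when $d\ge5$, no bounded, asymptotically unbiased, positive semidefinite weighting of the covariances makes BIC consistent for all fields.

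## 1 Introduction and notations

Let $X=(X_t)_{t\in\mathbb Z^d}$ be a centred stationary Gaussian field whose covariances $\gamma_0(\ell)=\hat f(\ell)$ are the Fourier coefficients of $f=1/g$. Here $g=\sum\hat g(\ell)z^\ell$, with $z=(e^{i\lambda_1},\dots,e^{i\lambda_d})$, is a *symbol*: a real, even, strictly positive trigonometric polynomial. Thus $X$ is a conditional autoregression. Its true model $P_0$ is the set of lexicographically positive lags $\ell$ with $\hat g(\ell)\ne0$.

We fix a finite set $M\supsetneq P_0$ of positive lags. For $P\subseteq M$, put $[P]=P\cup(-P)\cup\{0\}$, and let $V_P$ be the space of real even trigonometric polynomials with frequencies in $[P]$. Integrals over the torus use normalized Lebesgue measure.

The field is observed on $R_n=\prod_i[1,n_i]$, which has $n$ sites. A symmetric matrix $A_n$ of *weights* defines the sample covariances
$$T_n(\ell)=\sum_{t,\,t+\ell\in R_n}A_n(t,t+\ell)X_tX_{t+\ell}.$$
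Their means are
$$\gamma_n(\ell)=w_n(\ell)\gamma_0(\ell),\qquad w_n(\ell)=\sum_tA_n(t,t+\ell).$$
Whittle's contrast [15] and its infimum over a model are
$$U(a,\gamma)=-\int\log a+\sum_{\ell\in[M]}\hat a(\ell)\gamma(\ell),\qquad \sigma_P(\gamma)=\inf_{a\in V_P,\ a>0}U(a,\gamma).$$
In particular the conditional variance $1/\hat a(0)$ is estimated in every model. Given a penalty $c_n>0$, one selects
$$\hat P_n\in\operatorname*{Argmin}_{P\subseteq M}\Big\{\sigma_P(T_n)+\frac{c_n}{n}|P|\Big\}.\tag{1}$$
BIC corresponds to $c_n=\log n$. The underfitting and overfitting sets are $M_n^-=\{\hat P_n\not\supseteq P_0\}$ and $M_n^+=\{\hat P_n\supsetneq P_0\}$.

Guyon and Yao [5] study these sets for the *plain* weights $A_n\equiv1/n$. Their Proposition 8 bounds $\mathbb P(M_n^+)$ by a quantity which tends to zero under BIC in every dimension. Its proof takes $\gamma_n=\gamma_0$, whereas the plain weights give, for $|\ell_i|\le n_i$,
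$$w_n(\ell)=\prod_i(1-|\ell_i|/n_i).\tag{2}$$
A bias need not harm selection, since it may only move the covariances towards another field with the same neighbourhood. We therefore ask: **for which fields does the edge effect create false neighbours?**

The answer is algebraic. For plain weights, the non-white fields that stay in their model to first order, for all shapes of rectangle, are certain products of first-order autoregressions. They all leave it at second order (Theorem 3). For smooth tapers, the order is governed by the multiplicities of the irreducible factors of $g$, under the restrictions stated in Theorem 5. Theorem 7 gives the minimal penalty over all positive semidefinite weights that satisfy conditions (W1) and (W2) below.

The size of the edge effect is well known. Guyon [4] showed that it biases Whittle's estimator by order $n^{-1/d}$, and proposed unbiased covariances, which need not be positive definite. Dahlhaus and Künsch [1] recovered both positivity and efficiency for $d\le3$ by tapering. See [2] for the limits of bias reduction by tapers, and [3, 11] for other corrections. Neighbourhood selection by other criteria is treated in [7, 13, 14]. The known bias orders suggest the upper bounds $n^{1-2/d}$ and $n^{1-4/d}$ for the critical penalty. To our knowledge, the lower bounds, the classification of the exceptional fields and the role of multiplicities are new.

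Section 2 reduces the problem to a deterministic quantity. Section 3 finds its order for plain and tapered covariances, and Section 4 deals with consistency. The algebraic proofs are in two appendices.

## 2 Evaluation of the misfitting sets

Covariances are regarded as even vectors indexed by $[M]$, with the Euclidean norm. We use two assumptions.

**(W1) Boundedness.** $\operatorname{tr}A_n=1$ and $|A_n(s,t)|\le b/n$ for a constant $b$.

**(W2) Asymptotic unbiasedness.** $w_n(\ell)\to1$ for every $\ell$.

For $\gamma$ near $\gamma_0$, define
$$\delta(\gamma)=\max_{P_0\subsetneq P\subseteq M}\frac{\sigma_{P_0}(\gamma)-\sigma_P(\gamma)}{|P|-|P_0|}.$$
We call $c_n^*=n\,\delta(\gamma_n)$ the *critical penalty*.

### 2.1 Main results

**Theorem 1.** *Assume (W1). There are positive constants $\eta,\nu,C$, depending only on $g,M,b$, such that the following holds whenever $\|\gamma_n-\gamma_0\|\le\eta$ and $c_n\le\eta n$.*

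*(i) $\mathbb P(M_n^-)\le Ce^{-\nu n}$ and $c_n^*\le Cn\|\gamma_n-\gamma_0\|^2$.*

*(ii) If $c_n\ge c_n^*$, then $\mathbb P(M_n^+)\le C\exp\{-\nu(\sqrt{c_n}-\sqrt{c_n^*})^2\}$.*

*(iii) If $c_n\le c_n^*$, the same bound holds for $1-\mathbb P(M_n^+)$.*

**Comments.** (a) For the unbiased covariances of [4], $c_n^*=0$, and (ii) reads $\mathbb P(M_n^+)\le Ce^{-\nu c_n}$.

(b) The critical penalty increases with $M$. Upper bounds proved for large $M$ therefore hold for every $M$.

To compute $c_n^*$, let $\|u\|_g^2=\int u^2/g^2$, and let $\Pi_P$ be the orthogonal projection onto $V_P$ for this norm. For a continuous real even function $r$, put
$$K_M(r)=\max_{P_0\subsetneq P\subseteq M}\frac{\|\Pi_Pr-\Pi_{P_0}r\|_g^2}{2(|P|-|P_0|)}.$$

**Theorem 2.** *(i) Suppose that $0<\varepsilon_n\to0$, that $a_n\in V_{P_0}$ tends to $g$, and that*
$$\gamma_n=\widehat{1/a_n}-\varepsilon_n\,\widehat{r/g^2}+o(\varepsilon_n)\quad\text{on }[M].\tag{3}$$
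*Then $c_n^*=n\varepsilon_n^2\{K_M(r)+o(1)\}$.*

*(ii) $K_M(r)=0$ if and only if $\widehat{r/g^2}=\widehat{u/g^2}$ on $[M]$ for some $u\in V_{P_0}$.*

*(iii) For each finite-dimensional space $\mathcal R$ of continuous real even functions, there is a finite $M_0\supsetneq P_0$ such that $K_M(r)>0$ for all $M\supseteq M_0$ and all $r\in\mathcal R\setminus V_{P_0}$.*

### 2.2 Proofs

**Proof of Theorem 1.** As in [5], the deterministic evaluation is separated from the deviation bound.

*Step 1.* The map $a\mapsto U(a,\gamma)$ is strictly convex, with Hessian $u\mapsto\int u^2/a^2$. Let $P\supseteq P_0$. For $\gamma$ near $\gamma_0$, the implicit function theorem gives a smooth solution $a_P(\gamma)\in V_P$ of
$$\widehat{1/a_P}=\gamma\ \text{ on }[P],\qquad a_P(\gamma_0)=g.\tag{4}$$
It is the minimizer in the model $P$. With $u=a_{P_0}-a_P$, Taylor's formula gives
$$\sigma_{P_0}(\gamma)-\sigma_P(\gamma)=\int_0^1(1-t)\int\frac{u^2}{(a_P+tu)^2}\,dt.\tag{5}$$
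The square root of (5) is an $L^2$ norm of a function that depends smoothly on $\gamma$. Hence $\sqrt\delta$ is Lipschitz near $\gamma_0$, with some constant $\Lambda$. Since $\delta(\gamma_0)=0$, the second claim of (i) follows.

*Step 2.* Take a closed ball in $V_M$, centred at $g$, which consists of positive functions and meets no $V_P$ with $P\not\supseteq P_0$. There is $\Delta>0$ such that $U(a,\gamma)\ge U(g,\gamma)+\Delta$ on its boundary, for all $\gamma$ near $\gamma_0$. By convexity the inequality also holds outside the ball. Thus $\sigma_P(\gamma)\ge\sigma_{P_0}(\gamma)+\Delta$ whenever $P\not\supseteq P_0$.

Choose $\eta<\Delta/|M|$ so that both steps apply when $\|\gamma-\gamma_0\|\le2\eta$. On the event $\|T_n-\gamma_n\|\le\eta$ there is then no underfitting, and
$$\{\delta(T_n)>c_n/n\}\subseteq M_n^+\subseteq\{\delta(T_n)\ge c_n/n\}.\tag{6}$$

*Step 3.* By (W1) and the boundedness of $f$, we can write $T_n(\ell)=Z'BZ$, where $Z$ is standard Gaussian in $\mathbb R^n$, $\|B\|\le C/n$ and $\|B\|_{HS}^2\le C/n$. The Hanson–Wright inequality [12] states that
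$$\mathbb P(|Z'BZ-\operatorname{tr}B|\ge x)\le2\exp\{-c\min(x^2/\|B\|_{HS}^2,\ x/\|B\|)\}.$$
Hence $\mathbb P(\|T_n-\gamma_n\|\ge x)\le Ce^{-\nu nx^2}$ for $0\le x\le\eta$. Taking $x=\eta$ proves (i). By (6), the event to be bounded in (ii) or (iii) implies
$$\|T_n-\gamma_n\|\ge\min\Big(\eta,\ \frac{|\sqrt{c_n}-\sqrt{c_n^*}|}{\Lambda\sqrt n}\Big).$$
Since $c_n/n$ and $c_n^*/n$ are bounded, this minimum is at least a constant multiple of its second term. ∎

**Proof of Theorem 2.** By (4), $a_P(\widehat{1/a_n})=a_n$, and the differential of $a_P$ at $\gamma_0$ sends $-\widehat{r/g^2}$ to $\Pi_Pr$. So $a_P(\gamma_n)=a_n+\varepsilon_n\Pi_Pr+o(\varepsilon_n)$, and (5) gives (i).

Next, $K_M(r)=0$ exactly when $\Pi_Mr\in V_{P_0}$, which is (ii).

The subspaces $\{r\in\mathcal R:\Pi_Mr=\Pi_{P_0}r\}$ decrease as $M$ grows. By density of the trigonometric polynomials, their intersection is $\mathcal R\cap V_{P_0}$. It is reached at a finite $M_0$ because $\dim\mathcal R<\infty$. ∎

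## 3 Applications

Put $N=n^{1/d}$. A sequence of rectangles with $n\to\infty$ is *regular* if $\max n_i/\min n_i$ is bounded. It has *shape* $\kappa\in(0,\infty)^d$ if $N/n_i\to\kappa_i$ for all $i$. Every regular sequence has a subsequence with a shape, and the possible shapes span $\mathbb R^d$.

Factorizations are taken in the unique factorization domain $\mathbb C[z_1^{\pm1},\dots,z_d^{\pm1}]$. Its units are the monomials $cz^\ell$, $c\neq0$. The conjugate $\bar q$ is the element equal to the complex conjugate of $q$ on the torus. The *width* of $q$ in $z_i$ is the difference between its largest and smallest exponents of $z_i$, and $q$ *involves* $z_i$ if this width is positive. The operators $D_i=z_i\,\partial/\partial z_i$ and $L_i$ multiply the Fourier coefficient at $\ell$ by $\ell_i$ and $|\ell_i|$ respectively.

### 3.1 Plain sample covariances

Call $g$ a *first-order product* if
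$$g=c\prod_{j=1}^J|1-\rho_jz^{v_j}|^2,\qquad J\ge1,\quad\rho_j\in(-1,1)\setminus\{0\},\tag{7}$$
where the $v_j\in\mathbb Z^d$ are nonzero and no two of them have a nonzero coordinate in the same position. Martin's doubly geometric process [9] is an example.

Call $g$ *untangled* if any two of its irreducible factors that involve a common variable are equal or conjugate, up to units. This class contains all powers of irreducible symbols. It also contains the symbols $|q|^2$ of all simultaneous or unilateral autoregressions with $q$ irreducible.

Put $h_i=g^2L_if$, and define the linear subspace
$$H_g=\Big\{\kappa\in\mathbb R^d:\ \sum_i\kappa_ih_i\in V_{P_0}\Big\}.$$

**Theorem 3.** *Use the plain weights. For every symbol $g$ there is a finite $M_0\supsetneq P_0$ such that the following holds for $M\supseteq M_0$.*

*(i) If $g$ is constant, then $c_n^*=0$.*

*(ii) If $g$ is a first-order product, then $c_n^*\asymp n^{1-4/d}$ along every regular sequence.*

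*(iii) For every other $g$, the subspace $H_g$ is proper. Along a sequence of shape $\kappa\notin H_g$,*
$$c_n^*/n^{1-2/d}\to K_M\Big(\sum_i\kappa_ih_i\Big)>0.$$
*If $g$ is also untangled, then $H_g$ contains no shape, so the conclusion holds in particular for cubes.*

For the remaining symbols we do not know whether $H_g$ can contain a shape. The main ingredient of Theorem 3 is a rigidity property, proved in Appendix A.

**Proposition 4.** *A nonconstant symbol $g$ is a first-order product in each of the following cases:*

*(a) $g$ is untangled and $H_g$ meets $(0,\infty)^d$;*

*(b) $H_g=\mathbb R^d$.*

**Proof of Theorem 3.** In case (i), $\gamma_n=\gamma_0$.

Along a sequence of shape $\kappa$, formula (2) gives (3) with $a_n=g$, $\varepsilon_n=1/N$ and $r=\sum\kappa_ih_i$. So (iii) follows from Theorem 2 and Proposition 4.

Now let $g$ be given by (7). Then $\gamma_0(\sum k_jv_j)=\gamma_0(0)\prod\rho_j^{|k_j|}$, and $\gamma_0$ vanishes at all other lags. The $v_j$ occupy disjoint coordinates, so multiplying $\gamma_0(\ell)$ by $\exp(-\sum|\ell_i|/n_i)$ only changes the $\rho_j$. The result is $\widehat{1/a_n}$ for some $a_n\in V_{P_0}$ tending to $g$.

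Since $(1-x)e^x=1-x^2/2+O(x^3)$, expansion (3) holds along a sequence of shape $\kappa$ with $\varepsilon_n=N^{-2}$ and
$$r=\tfrac12g^2\sum_i\kappa_i^2D_i^2f=\frac1g\sum_i\kappa_i^2(D_ig)^2-\frac12\sum_i\kappa_i^2D_i^2g.$$
Let $q=1-\rho_1z^{v_1}$, which is coprime to $g/q$. Modulo $q$,
$$\sum_i\kappa_i^2(D_ig)^2\equiv(g/q)^2\sum_i\kappa_i^2v_{1,i}^2\not\equiv0.$$
Hence $r$ is not a Laurent polynomial. By Theorem 2, $c_n^*/n^{1-4/d}$ has a positive finite limit for every shape, with one $M_0$ for all shapes. Passing to subsequences gives (ii). ∎

### 3.2 Tapered sample covariances

Fix a $C^\infty$ function $\omega$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a tapered proportion $\vartheta\in(0,1/2]$, put
$$\tau(x)=\omega\Big(\frac x\vartheta\Big)\omega\Big(\frac{1-x}\vartheta\Big),\qquad\tau_t=\prod_i\tau(t_i/n_i),\qquad A_n(t,t')=\frac{\tau_t\tau_{t'}}{\sum_u\tau_u^2}.\tag{8}$$
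These weights are positive semidefinite. Along a regular sequence they satisfy (W2), and (W1) for large $n$. We say that $P_0$ has *no holes* if $[P_0]$ contains every lattice point of its convex hull.

**Theorem 5.** *Let $g$ be nonconstant, let $k$ be the least multiplicity of an irreducible factor of $g$, and put $s=\lfloor k/2\rfloor+1$. If $k\ge2$, assume that $P_0$ has no holes and that $\vartheta\le\vartheta_0$, where $\vartheta_0>0$ depends only on $\omega,k,d$. Then there is a finite $M_0\supsetneq P_0$ such that, for the weights (8) and every $M\supseteq M_0$,*
$$c_n^*\asymp n^{1-4s/d}$$
*along every regular sequence.*

See Appendix B for the proof. The bias itself has order $N^{-2}$ whatever $k$ is. Repeated factors keep its first $s-1$ terms inside the true model.

### 3.3 Nearest-neighbour and lattice Matérn fields

Let $d\ge2$, $\mu>2d$ and $q=\mu-\sum_i(z_i+z_i^{-1})$. The symbol $g=q^k$ defines the nearest-neighbour field when $k=1$, and a lattice Matérn field [8] in general.

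The polynomial $q$ is irreducible. Indeed $-z_1q$ is a monic quadratic in $z_1$ with discriminant $B^2-4$, where $B=\mu-\sum_{i\ge2}(z_i+z_i^{-1})$. If the discriminant were a square $S^2$, then $B\pm S$ would be units. So $B$ would have at most two terms, which is false.

Thus $g$ is untangled and is not a first-order product. Changing $z$ to $-z$ shows that $[P_0]=\{\ell:\sum|\ell_i|\le k\}$, so there are no holes. On cubes and for large $M$, the critical penalty has order $n^{1-2/d}$ with plain weights, for every $k$. With a narrow taper its order is $n^{1-4/d}$ for $k=1$, $n^{1-8/d}$ for $k=2,3$, and so on.

In particular, for $d\ge3$, large $M$ and large cubes, BIC with plain weights satisfies
$$\mathbb P(M_n^+)\ge1-C\exp(-\nu n^{1-2/d}).$$
The overfitting bound of [5, Proposition 8] therefore fails for criterion (1) with these weights. By comment (a), it is restored by using unbiased covariances.

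## 4 Consistency of the selection criterion

Say that BIC *identifies* $g$ if $\mathbb P(\hat P_n=P_0)\to1$ for every finite $M\supsetneq P_0$ and every regular sequence.

**Corollary 6.** *(i) With plain weights, BIC identifies $g$ if and only if $d\le2$, or $d\le4$ and $g$ is a first-order product, or $g$ is constant.*

*(ii) Under the assumptions of Theorem 5, tapered BIC identifies $g$ if and only if $d\le4\lfloor k/2\rfloor+4$.*

**Proof.** In the listed cases $c_n^*$ is bounded, by Theorems 1(i), 3 and 5 and comment (b). In the other cases it grows like a positive power of $n$, for some $M$ and some regular sequence. Apply Theorem 1. ∎

Positive semidefinite weights give positive semidefinite sample covariances. They include tapers, multitapers and positive definite lag windows. The next result shows that, under (W1) and (W2), none of them improves on (8) if all fields are to be covered. Call a sequence of weights *universal* if $\mathbb P(\hat P_n=P_0)\to1$ for every symbol $g$ and every finite $M\supsetneq P_0$.

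**Theorem 7.** *Fix a regular sequence of rectangles, and penalties with $c_n\to\infty$ and $c_n=o(n)$.*

*(i) The plain weights are universal if and only if $c_n/n^{1-2/d}\to\infty$.*

*(ii) There exist universal positive semidefinite weights satisfying (W1) and (W2) if and only if $c_n/n^{1-4/d}\to\infty$. In that case every taper (8) is universal.*

*In particular, such weights exist for BIC exactly when $d\le4$.*

**Proof.** Sufficiency follows from Theorem 1. Indeed $\|\gamma_n-\gamma_0\|$ is $O(N^{-1})$ for plain weights, and $O(N^{-2})$ for tapers by (13) below.

For necessity, take an integer $p\ge1$, and put $v=(p,0,\dots,0)$ and $M=\{v,2v,3v\}$. Consider the two symbols
$$g_e=|\phi_e(z^v)|^2,\qquad\phi_e(x)=(1-x/2)^e,\qquad e=1,2,$$
with covariances $\gamma^{(e)}$. For $\psi\in\mathbb R^3$, set $\psi_0=0$. Let $K^{(e)}(\psi)$ be the value of $K_M(r)$, for the symbol $g_e$, at
$$r=g_e^2\sum_{|j|\le3}\psi_{|j|}\gamma^{(e)}(jv)z^{jv}.$$
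It is continuous in $\psi$ and does not depend on $p$.

*Step 1: $K^{(1)}(\psi)=K^{(2)}(\psi)=0$ implies $\psi=0$.* Let $u$ be any Laurent polynomial in $z^v$ with exponents in $[-e,e]$. Then $\phi_e^2u/g_e^2=u/\bar\phi_e^2$ has no exponent above $e$. Writing $[\phi_e^2]_i$ for the coefficients of $\phi_e^2$, the numbers $y_j=\widehat{u/g_e^2}(jv)$ therefore satisfy
$$\sum_{i=0}^{2e}[\phi_e^2]_i\,y_{j-i}=0\qquad(j>e).\tag{9}$$
By Theorem 2(ii), the sequence $y_j=\psi_{|j|}\gamma^{(e)}(jv)$ satisfies (9) for $e<j\le3$.

For $e=1$ this says $\psi_j-2\psi_{j-1}+\psi_{j-2}=0$ for $j=2,3$. Hence $\psi_j=j\psi_1$.

For $e=2$, the sequence $j\gamma^{(2)}(jv)$ also satisfies (9), since $D_1(1/g_2)=-D_1g_2/g_2^2$. Subtract $\psi_1$ times this sequence from $y$, and use (9) at $j=3$. Only the index $-1$ remains, and it gives $\psi_1\gamma^{(2)}(v)=0$. As $\gamma^{(2)}(v)>0$, we get $\psi=0$.

It follows that $\max_eK^{(e)}\ge2K_0>0$ on the unit sphere, with $K_0$ independent of $p$.

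*Step 2.* Let $\varepsilon_n$ be the norm of the vector $(1-w_n(jv))_{j=1,2,3}$. It tends to $0$ by (W2). For plain weights and large $n$, $\varepsilon_n\ge p/n_1$.

In general $w_n(v)=\operatorname{tr}(A_nG)$, where $G$ is half the adjacency matrix of a disjoint union of paths, each with at most $\lceil n_1/p\rceil$ vertices. If $A_n$ is positive semidefinite with trace one, then
$$w_n(v)\le\cos\frac{\pi}{\lceil n_1/p\rceil+1}.$$
This is Fejér's classical bound, which also underlies minimum bias tapers [10]. It gives $\varepsilon_n\ge p^2/n_1^2$ for large $n$.

Suppose that the ratio in (i) or (ii) is bounded along a subsequence. For any $p$, extract a further subsequence along which $(1-w_n(jv))_j/\varepsilon_n$ converges. By Step 1 and Theorem 2, one of the two fields eventually has $c_n^*\ge K_0n\varepsilon_n^2$ along it. If $p$ is large enough, this gives $c_n^*\ge4c_n$. Then $\mathbb P(M_n^+)\to1$ along that subsequence, by Theorem 1(iii). ∎

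## A Proof of Proposition 4

The *box* of a nonzero Laurent polynomial is the smallest product of intervals that contains its exponents. Boxes and widths add under multiplication. In Steps 1 to 3 we fix $\kappa\in(0,\infty)^d$ and write $L=\sum\kappa_iL_i$ and $h=g^2Lf$.

**Step 1. A divisibility property.** *Suppose that $h$ is a Laurent polynomial, and that $q$ is an irreducible factor of $g$, of multiplicity $k$, which involves every variable. Then there are signs $\epsilon_i$ such that*
$$q^{2k}\ \text{ divides }\ h+Dg,\qquad\text{where }D=\sum_i\epsilon_i\kappa_iD_i.\tag{10}$$

We work in the field of fractions of the complex-valued real-analytic functions on the torus. Fix $i$, and let $p$ be the degree of $g$ in $z_i$. When the other variables lie on the torus, $z_i^pg$ has exactly $p$ roots in the unit disc, by the argument principle.

Let $\phi_i$ be the monic polynomial in $z_i$ with these roots. Its coefficients are real-analytic, by the contour integral formula for power sums of the roots. They are algebraic over $\mathbb C(z_j:j\ne i)$, since they are symmetric functions of a subset of the roots of $z_i^pg$. Let $E_i$ be the finite extension of $\mathbb C(z_j:j\ne i)$ that they generate.

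In $E_i[z_i]$ we have $z_i^pg=\phi_i\chi_i$, where $\chi_i$ has no root in the closed disc. The two factors are coprime, so
$$z_i^p=a\phi_i+b\chi_i,\qquad a,b\in E_i[z_i],\quad\deg b<p.\tag{11}$$
Thus $f=a/\chi_i+b/\phi_i$. The first term has only nonnegative frequencies in $z_i$, and the second only negative ones. Consequently
$$L_if-D_if=-2D_i(b/\phi_i),\qquad L_if+D_if=2D_i(a/\chi_i).\tag{12}$$

Extend the $q$-adic valuation of $\mathbb C(z)$ to a valuation $\mathrm{val}$ of the finite extension generated by all the $E_i$. Since $q$ involves $z_i$, the valuation is trivial on $\mathbb C(z_j:j\neq i)$, hence on its algebraic extension $E_i$. Also $\mathrm{val}(z_i)=0$. So $\mathrm{val}\ge0$ on $E_i[z_i]$, and (11) shows that $\phi_i$ or $\chi_i$ has valuation zero.

By (12), $\mathrm{val}(L_if-\epsilon_iD_if)\ge0$ for some sign $\epsilon_i$. Summing over $i$, the rational function $Lf-Df=(h+Dg)/g^2$ has nonnegative valuation. This proves (10).

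**Step 2. One pair of conjugate factors.** *Suppose that $g$ is nonconstant and that its irreducible factors are all equal, up to units, to $q$ or $\bar q$. If $h$ is a Laurent polynomial with exponents in the box of $g$, then $g=c|1-\rho z^v|^2$.*

Discard the variables that $g$ does not involve, so that Step 1 applies. Put $u=h+Dg$. Then $\bar u=h-Dg$. We have $u\ne0$, since otherwise $Lf=0$ and $f$ would be constant. The box of $u$ lies in that of $g$.

If $\bar q$ were a unit times $q$, then $q^{2k}$ would have twice the widths of $g$, contradicting (10). So $g=Q\bar Q$, where $Q$ is a constant times $q^k$ and is coprime to $\bar Q$.

The polynomial $Q^2$ divides $u$ and has the same widths as $g$. Hence $u=eQ^2$ for a unit $e$, and $u$ has the same box as $g$. It follows that $\tilde Q=\bar e\bar Q$ has the same box as $Q$. The identity $u-\bar u=2Dg$ becomes
$$\bar Q\,(2DQ+\tilde Q)=Q\,(eQ-2D\bar Q).$$
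By coprimality, $Q$ divides $2DQ+\tilde Q$. Comparing boxes, the quotient is a constant $c_1$. Thus
$$2DQ=c_1Q-\tilde Q,\qquad 2D\bar Q=eQ-c_1\bar Q.$$

These relations show that the plane spanned by $Q$ and $\tilde Q$ is invariant under $D$, and that $Q$ is not an eigenvector. The operator $D$ is diagonal on monomials, with real eigenvalues. Therefore $Q=\alpha+\beta$, where $\alpha,\beta$ span this plane, $D\alpha=x\alpha$, $D\beta=y\beta$ and $x\ne y$.

Let $t$ be the eigenvalue of $\bar e$. The eigencomponents of $\tilde Q$ are $\bar e\bar\alpha$ and $\bar e\bar\beta$, with eigenvalues $t-x$ and $t-y$. These must be $x$ and $y$ in some order. So $t=x+y$, and $\beta$ is proportional to $\bar e\bar\alpha$.

On the torus we thus have $|\beta|=\varrho|\alpha|$ for a constant $\varrho>0$. Exchanging $\alpha$ and $\beta$ if necessary, assume $\varrho\le1$. Since $Q$ has no zero on the torus, neither has $\alpha$. The function $\theta=-\beta/\alpha$ has modulus $\varrho$ and satisfies $D\theta=(y-x)\theta$. It therefore takes every value of modulus $\varrho$ along a line of direction $(\epsilon_i\kappa_i)_i$. As $Q=\alpha(1-\theta)$ never vanishes, $\varrho<1$.

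We can now expand
$$f=|\alpha|^{-2}\sum_{j,j'\ge0}\theta^j\bar\theta^{j'},\qquad (L+D)f=\frac{\bar u}{g^2}=\frac{\bar e}{\alpha^2}\sum_{j\ge0}(j+1)\theta^j.$$
Let $\Pi^0$ keep only the frequencies $\ell$ with $\sum\epsilon_i\kappa_i\ell_i=0$. The first series gives $\Pi^0f=|\alpha|^{-2}/(1-\varrho^2)$. The $j$th term of the second series has $D$-eigenvalue $(j+1)(y-x)\ne0$, so $\Pi^0$ annihilates that series. Since $\Pi^0$ commutes with $L$ and $\Pi^0D=0$, we obtain $L|\alpha|^{-2}=0$.

All the $\kappa_i$ are positive, so $|\alpha|$ is constant. Then $\alpha$ is a unit, and so is $\beta$. Therefore $g=c|1-\rho z^v|^2$ with $0<|\rho|<1$, and $\rho$ is real because $g$ is even.

**Step 3. Proof of (a).** Group each irreducible factor with its conjugate. As $g$ is untangled, this gives $g=\prod G_j$, where the $G_j$ depend on disjoint sets of variables. Each $G_j$ is proportional to the integral of $g$ over the other variables, so it may be taken to be a symbol. Moreover
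$$h=\sum_j\frac g{G_j}\,G_j^2L(1/G_j).$$
Fix the variables outside the $j$th set at a point of the torus. Then $h=C_1G_j^2L(1/G_j)+C_2G_j$, with constants $C_1>0$ and $C_2$. If $h\in V_{P_0}$, the exponents of $G_j^2L(1/G_j)$ therefore lie in the box of $G_j$. Step 2 applies to each $G_j$ and yields (7).

**Step 4. Proof of (b).** Now every $h_i$ belongs to $V_{P_0}$. Let $g$ have degree $p=p_i\ge1$ in $z_i$. Write $g=\sum g_jz_i^j$ and $f=\sum f_jz_i^j$. Fix the other variables at a point of the torus where $g_p\ne0$. We have
$$h_i+D_ig=g^2(L_i-D_i)f=2g^2\sum_{j\ge1}jf_{-j}z_i^{-j}.$$
If $j_0\ge1$ is the least index with $f_{-j_0}\ne0$, the highest exponent on the right is $2p-j_0$. On the left it is at most $p$. Since $f$ is real, $f_j=0$ for $0<|j|<p$.

By the Fejér–Riesz theorem, $g=|\phi|^2$, where $\phi=\sum_{l=0}^p\phi_lz_i^l$ has no root in the closed disc. The function $\phi f=1/\bar\phi$ has no positive frequency. For $0<j<p$, its coefficient at $j$ is $\sum_l\phi_lf_{j-l}=\phi_jf_0$. So $\phi_j=0$ for these $j$, and $g_j=0$ for $0<|j|<p$. By continuity this holds for all values of the other variables.

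Set $p_i=1$ for the variables that $g$ does not involve. We have shown that $g=\tilde g(z_1^{p_1},\dots,z_d^{p_d})$, where the symbol $\tilde g$ has width at most two in each variable. Since $h_i=p_i\tilde h_i(z_1^{p_1},\dots,z_d^{p_d})$, we also have $H_{\tilde g}=\mathbb R^d$.

We claim that $\tilde g$ is untangled. Let an irreducible factor $q$ involve $z_i$. If its width in $z_i$ is two, no other factor involves $z_i$. Otherwise $q=\alpha+\beta z_i$ up to a unit, with $\alpha,\beta$ free of $z_i$. If $\bar q$ were a unit times $q$, then $|\alpha|=|\beta|$ on the torus, and $q$ would have a zero there. So $q$ and $\bar q$ are distinct factors, and they use up the width in $z_i$. This proves the claim.

By (a), $\tilde g$ is a first-order product, and hence so is $g$. ∎

## B Proof of Theorem 5

We need the fact that the image of the logarithmic Gauss map [6] of a hypersurface has a real point in its closure. We prove it in the following form.

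**Lemma 8.** *Let $q$ be irreducible, and let $\Phi$ be a homogeneous polynomial with no zero in $\mathbb R^d\setminus\{0\}$. Then $q$ does not divide $\Phi(D_1q,\dots,D_dq)$.*

**Proof.** We may assume that $q$ involves $z_1$. By the Newton–Puiseux theorem, the field of iterated Puiseux series in $z_2,\dots,z_d$ is algebraically closed. In this field $q$ has a nonzero root $z_1=\zeta$, which is simple because $q$ is irreducible.

Let $cz_2^{a_2}\cdots z_d^{a_d}$, with $a_j\in\mathbb Q$, be the leading term of $\zeta$. The derivations $D_j$, $j\ge2$, act term by term, so $D_j\zeta/\zeta$ equals $a_j$ plus terms of higher order. Differentiating $q(\zeta,z_2,\dots,z_d)=0$ gives $D_jq=-(D_j\zeta/\zeta)D_1q$ at $z_1=\zeta$. At this root, therefore,
$$\Phi(D_1q,\dots,D_dq)=(D_1q)^{\deg\Phi}\{\Phi(1,-a_2,\dots,-a_d)+\text{terms of higher order}\}\ne0.\qquad∎$$

**Step 1. Expansion of the bias.** Let $\xi_1,\dots,\xi_d$ be independent, with symmetric density proportional to $|\hat\tau|^2$. Their characteristic function is $x\mapsto\int\tau(y)\tau(y+x)\,dy/\int\tau^2$. Put $\mu_j(x)=\mathbb E\langle x,\xi\rangle^{2j}$.

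In this step $\kappa_i=N/n_i$, and $\kappa\ell$ denotes the coordinatewise product. Since $\tau$ is smooth with compact support, Poisson's formula shows that the Riemann sums in $w_n(\ell)$ equal the corresponding integrals up to $O(N^{-K})$, for every $K$. Hence, for fixed $\ell$ and any $s\geq 1$,
$$w_n(\ell)=\sum_{j=0}^s\frac{(-1)^j\mu_j(\kappa\ell)}{(2j)!\,N^{2j}}+O(N^{-2s-2}).\tag{13}$$
Up to the same error, $\gamma_n$ therefore agrees on $[M]$ with the Fourier coefficients of
$$F=\sum_{j=0}^sN^{-2j}F_j,\qquad F_j=\frac{(-1)^j}{(2j)!}\,\mu_j(\kappa_1D_1,\dots,\kappa_dD_d)f.$$
Uniformly on the torus, $1/F=g+\sum_{j=1}^sN^{-2j}r_j+O(N^{-2s-2})$, where
$$r_j=g\sum_{e=1}^j(-1)^e\sum_{\substack{j_1+\dots+j_e=j\\ j_1,\dots,j_e\ge1}}\ \prod_{l=1}^e(gF_{j_l}).\tag{14}$$
Each $r_j$ is real, even, rational in $z$ and polynomial in $\kappa$. Its denominator divides a power of $g$.

**Step 2. The terms with $j<s$ belong to $V_{P_0}$.** There is nothing to prove if $k=1$. A derivative raises the order of a pole by at most one. So $r_j/g$ has a pole of order at most $2j$ along each irreducible factor of $g$. For $j<s$ we have $2j\le k$, and $r_j$ is a Laurent polynomial.

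For $x\in\mathbb R^d$, let $\deg_x$ be the maximum of $\langle x,\ell\rangle$ over the exponents of a Laurent polynomial. Extend it to quotients by subtraction. The $D_i$ do not increase $\deg_x$, so (14) gives $\deg_xr_j\le\deg_xg$ for every $x$. The exponents of $r_j$ thus lie in the convex hull of $[P_0]$. As there are no holes, $r_j\in V_{P_0}$.

Along a sequence of shape $\kappa$, expansion (3) now holds with $a_n=g+\sum_{1\le j<s}N^{-2j}r_j$ and $\varepsilon_n=N^{-2s}$. The function $r$ is $r_s$ evaluated at the limiting $\kappa$.

**Step 3. The term $r_s$ has a pole.** Let $q$ be an irreducible factor of multiplicity $k$, and put $b_j=\binom{k+2j-1}{2j}\mu_j$. The highest pole of $gF_j$ along $q$ arises when all the derivatives fall on the powers of $q$. Thus
$$gF_j=(-1)^j\,b_j(\kappa_1D_1q,\dots,\kappa_dD_dq)\,q^{-2j}+\text{a term with a pole of lower order}.$$
By (14), the corresponding term of $r_s/g$ is $(-1)^s\Phi(\kappa_1D_1q,\dots,\kappa_dD_dq)\,q^{-2s}$, where
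$$\Phi=\sum_{e=1}^s(-1)^e\sum_{\substack{j_1+\dots+j_e=s\\ j_1,\dots,j_e\ge1}}b_{j_1}\cdots b_{j_e}.$$

We check that $\Phi<0$ on the real unit sphere. If $k=1$, then $\Phi=-\mu_1$ and this holds for every $\vartheta$. In general, for $1\le j\le s$,
$$\mathbb E\xi_1^{2j}=\frac{\int(\tau^{(j)})^2}{\int\tau^2}\asymp\vartheta^{1-2j}.$$
Symmetry and independence, together with Minkowski's inequality, give for $\|x\|=1$
$$d^{1-j}\,\mathbb E\xi_1^{2j}\le\mu_j(x)\le d^{j}\,\mathbb E\xi_1^{2j}.$$
So the term $e=1$ of $\Phi$ is at most $-c\vartheta^{1-2s}$, and the other terms are $O(\vartheta^{2-2s})$. The constants depend only on $\omega,k,d$. Hence $\Phi<0$ on the sphere for $\vartheta\le\vartheta_0$.

Apply Lemma 8 to $x\mapsto\Phi(\kappa x)$. It shows that $r_s$ has a pole of order $2s-k\ge1$ along $q$. Thus $r_s\notin V_{P_0}$ for every shape $\kappa$. These functions $r_s$ span a finite-dimensional space, so Theorem 2 provides one $M_0$ such that, for $M\supseteq M_0$, the ratio $c_n^*/n^{1-4s/d}$ has a positive finite limit for every shape. Passing to subsequences completes the proof. ∎
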